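# Minimizing Age of Incorrect Information under a Power Constraint: A Short Proof via Bounded Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Incorrect Information (AoII) penalizes an estimation error for both its size and its duration. Chen and Ephremides showed that, in their model of a multi-state Markov source observed through an unreliable channel, a mixture of two threshold policies minimizes the average AoII under a power constraint. We give a short, self-contained proof for the same model, with $N\ge2$ source states, source parameter $p\le 1/3$, positive channel success probability, and power budget in $(0,1)$. One inequality bounds the optimal thresholds uniformly as the discount factor tends to one. Only finitely many policies then remain, and two uses of the pigeonhole principle replace both the average-cost Bellman equation and the general theory of constrained Markov decision processes. We also correct one clause of the theorem. Its mixing coefficient is valid for a single random choice, but must be reweighted if the choice is renewed independently at each visit to the zero state.

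## I. Introduction

A remote monitor needs information that is timely and correct. The Age of Information [1] measures timeliness alone. The Age of Incorrect Information (AoII), proposed in [2], grows only while the receiver's estimate is wrong. Randomized threshold policies minimize it under a rate constraint in the models of [2], [3], where the mismatch takes two values.

Chen and Ephremides [4] treated a mismatch with many values. Their main result, Theorem 2 together with Proposition 1 of [4], says that a mixture of two deterministic threshold policies is optimal. Their proof quotes the convergence of relative value iteration on an infinite state space with unbounded costs. It derives the threshold structure from ten case computations. It then verifies five hypotheses of Sennott's theory of constrained Markov decision processes [5], which extends that of Beutler and Ross [6], and applies five results of that theory. A recent extension to general Markov sources [7] obtains a mixture of two stationary policies but leaves their threshold form unproved.

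The proof given here rests on one estimate. At AoII $\Delta$, a successful update lowers the optimal discounted cost from the next slot onward by at least $(\Delta-1)/3$, whatever the discount factor and the price of transmission. The relevant policies therefore form a finite set, although the state space is infinite.

The surrounding techniques are known. Deriving thresholds from stochastic monotonicity goes back to Derman's replacement model [8]. Selecting one policy from a finite set as the discount vanishes is the argument of Blackwell [9] and Derman [10]. Mixing two policies at a critical multiplier comes from [5], [6]. Switching policies at a recurrent state is studied in [11], and regeneration cycles are used to evaluate such mixtures in [7], [12]. Closest to our estimate, Avrachenkov, Piunovskiy and Zhang [13] bound discounted thresholds uniformly in a partially observed restart problem, and use the bound to control relative value functions. Dadlani et al. [14] use threshold structure to reduce a different constrained age problem to a finite linear program.

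This paper makes three contributions. 1) We bound the optimal thresholds in the model of [4] explicitly. 2) We deduce the main result of [4], quoting only finite-horizon backward induction and the renewal–reward theorem. 3) We show by an exact example that the mixing coefficient printed in [4] can fail under independent repeated randomization, and we give the correct one.

Section II describes the model, Section III states the results, and Section IV gives the example. Full proofs are in the appendices.

## II. System Overview

### A. Communication Model

A transmitter observes a source $X_t\in\{1,\dots,N\}$, $N\ge2$, in slotted time. In slot $t$ it either attempts an update ($a_t=1$) or stays idle ($a_t=0$). Attempts succeed independently with probability $p_s\in(0,1]$. A success immediately corrects the receiver's estimate $\hat X_t$, and the transmitter learns every outcome.

### B. Age of Incorrect Information

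The mismatch is $d_t=|X_t-\hat X_t|$. The AoII $\Delta_t$ is the sum of the mismatches since the estimate was last correct. Writing $o=(0,0)$, the state $x_t=(d_t,\Delta_t)$ lies in

$$\mathcal X=\{o\}\cup\big(\{1,\dots,N-1\}\times\{1,2,\dots\}\big).$$

We order $\mathcal X$ coordinatewise, so $o$ is its least element. A function is *monotone* if it is non-decreasing in this order. The symbol $\Delta$ also denotes the function $(d,\Delta)\mapsto\Delta$.

### C. System Dynamic

We take the dynamic of [4, Sec. II-C] as the definition of the model. Fix $p\in[0,1/3]$. When no update arrives, the mismatch moves with probabilities

$$P_{d,d}=1-2p,\qquad P_{0,1}=P_{N-1,N-2}=2p,\qquad P_{d,d\pm1}=p\quad(1\le d\le N-2).\tag{1}$$

All other $P_{d,d'}$ are zero. The corresponding transition operator on $\mathcal X$ is

$$Kf(d,\Delta)=\sum_{d'}P_{d,d'}\,f\big(d',\,\mathbb 1_{\{d'\ne0\}}(\Delta+d')\big).\tag{2}$$

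After a success, the state moves as it would from $o$. Thus

$$\mathbb E[f(x_{t+1})\mid \text{past},\,x_t=x,\,a_t=a]=(1-p_sa)\,Kf(x)+p_sa\,Kf(o).\tag{3}$$

### D. Problem Formulation

A policy $\phi$ may be randomized and may depend on the history. Given an initial state and a budget $\alpha\in(0,1)$, the problem is

$$\begin{aligned}\text{minimize}\quad&\bar\Delta_\phi=\limsup_{T\to\infty}\frac1T\,\mathbb E_\phi\sum_{t<T}\Delta_t\\ \text{subject to}\quad&\bar R_\phi=\limsup_{T\to\infty}\frac1T\,\mathbb E_\phi\sum_{t<T}a_t\le\alpha.\end{aligned}\tag{4}$$

For the optimal policies constructed below, both limits exist.

A *threshold policy* is a vector $\boldsymbol n$ of integers $n_1\ge\dots\ge n_{N-1}\ge1$. It idles at $o$, and at $(d,\Delta)\ne o$ it transmits exactly when $\Delta\ge n_d$. This definition includes all the structural properties in [4, Prop. 1]. The policy $\mathbf 1=(1,\dots,1)$ transmits whenever the estimate is wrong.

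If $p=0$, every threshold policy reaches $o$ after a deterministic delay and a geometric wait, and then stays there. Both its averages vanish, so it is optimal. From now on, $p>0$.

## III. Problem Optimization

### A. Lagrangian Approach

For a price $\lambda\ge0$ and a discount factor $\gamma\in(0,1)$, define

$$J_\lambda(\phi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\phi\sum_{t<T}(\Delta_t+\lambda a_t),\qquad J_\lambda^\gamma(\phi)=\mathbb E_\phi\sum_{t\ge0}\gamma^t(\Delta_t+\lambda a_t).\tag{5}$$

A policy is *$\lambda$-optimal* if it minimizes $J_\lambda$ over all policies, from every initial state.

### B. Structural Results

**Lemma 1 (Monotonicity).** *Suppose $N\ge3$ or $p\le1/4$. If $f$ is monotone, then so is $Kf$.*

*Proof.* Two copies of the chain (1) can be coupled so that they never cross. See Appendix A. ∎

Let $\mathcal N_\lambda$ be the set of threshold policies with $n_1\le1+\lceil6\lambda/p_s\rceil$. This set is finite and grows with $\lambda$, and $\mathcal N_0=\{\mathbf 1\}$. The remaining results hold for all $N\ge2$ and $0<p\le1/3$.

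**Proposition 1 (Bounded thresholds).** *For every $\lambda\ge0$ and $\gamma\in[1/2,1)$, some policy in $\mathcal N_\lambda$ minimizes $J^\gamma_\lambda$ over all policies, from every initial state.*

*Proof.* The value function remains monotone after $\Delta$ is subtracted from it. This gives both the threshold form and the bound. See Appendix B. ∎

### C. Expected Transmission Rate

A *cycle* runs from one slot spent at $o$ up to, but excluding, the next such slot. The *$q$-mixture* of two policies $\boldsymbol n_-$ and $\boldsymbol n_+$ chooses independently for each cycle, following $\boldsymbol n_-$ with probability $q$ and $\boldsymbol n_+$ otherwise. Before its first visit to $o$, it follows $\boldsymbol n_+$. Subscripts $\pm$ refer to these two policies.

**Proposition 2 (Averages of a mixture).** *Every deterministic stationary policy has a finite mean cycle length $L$. Its two averages in (4) are finite limits and do not depend on the initial state. The same holds for the $q$-mixture of two such policies, whose averages are*

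$$(\bar\Delta,\bar R)=w\,(\bar\Delta_-,\bar R_-)+(1-w)\,(\bar\Delta_+,\bar R_+),\qquad w=\frac{qL_-}{qL_-+(1-q)L_+}.\tag{6}$$

*Proof.* The return time to $o$ has a geometric tail, so the renewal–reward theorem applies. See Appendix C. ∎

### D. Optimal Policy

**Corollary 1 (Lagrangian optimum).** *For every $\lambda\ge0$, there is a $\lambda$-optimal policy $\boldsymbol n_\lambda\in\mathcal N_\lambda$.*

*Proof.* One member of $\mathcal N_\lambda$ is optimal along a sequence $\gamma\uparrow1$. See Appendix D. ∎

Let $\bar R_\lambda$ be the transmission rate of $\boldsymbol n_\lambda$, and put $\lambda^*=\inf\{\lambda>0:\bar R_\lambda\le\alpha\}$.

**Theorem 1 (Optimal policy).** *Let $N\ge2$, $0<p\le1/3$, $0<p_s\le1$ and $0<\alpha<1$. Then $\lambda^*$ is finite and does not depend on the choice of the $\boldsymbol n_\lambda$. The following hold from every initial state.*

*1) If $\alpha\ge\bar R_{\mathbf 1}$, then $\lambda^*=0$ and $\mathbf 1$ is optimal for (4).*

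*2) If $\alpha<\bar R_{\mathbf 1}$, there are $\lambda^*$-optimal threshold policies $\boldsymbol n_-$ and $\boldsymbol n_+$ with $\bar R_+\le\alpha<\bar R_-$. For any such pair, set*

$$\mu=\frac{\alpha-\bar R_+}{\bar R_--\bar R_+},\qquad q=\frac{\mu L_+}{\mu L_++(1-\mu)L_-}.\tag{7}$$

*Each of the following policies is optimal for (4) and has transmission rate exactly $\alpha$:*

- *(a) choose $\boldsymbol n_-$ with probability $\mu$ and $\boldsymbol n_+$ otherwise, and keep that choice forever;*
- *(b) the $q$-mixture of $\boldsymbol n_-$ and $\boldsymbol n_+$.*

*Proof.* Only finitely many policies $\boldsymbol n_\lambda$ occur near $\lambda^*$. We take one that recurs on each side and apply weak duality. See Appendix E. ∎

**Remark 1.** Theorem 2 of [4] uses the coefficient $\mu$ with a choice at every visit to $o$, and its proof takes these choices to be independent. By (6), that policy has rate $\alpha$ only if $\mu=0$ or $L_-=L_+$. Section IV shows that it can be suboptimal, so this clause cannot be proved as printed. Part (a) keeps the coefficient of [4], and part (b) keeps its method of randomization.

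**Remark 2.** Case 1 is the saturated regime observed in [4, Sec. IV]. If equality in the constraint is wanted there, add attempts at $o$ with probability $(\alpha-\bar R_{\mathbf 1})/(1-\bar R_{\mathbf 1})$. By (3), they do not affect the AoII.

## IV. Numerical Results

We solve one instance exactly. It is not used in the proof of Theorem 1. Take any $N\ge3$, with $p=1/4$, $p_s=1$ and $\alpha=3/8$.

*a) The two policies.* Under $\boldsymbol n_-=\mathbf 1$, the states $o$ and $(1,1)$ each have stationary probability $1/2$. Under $\boldsymbol n_+=(2,\dots,2)$, the states $o,(1,1),(1,2),(2,3)$ have stationary probabilities $\frac5{12},\frac13,\frac16,\frac1{12}$. Hence

$$(\bar\Delta_-,\bar R_-,L_-)=\left(\tfrac12,\tfrac12,2\right),\qquad(\bar\Delta_+,\bar R_+,L_+)=\left(\tfrac{11}{12},\tfrac14,\tfrac{12}5\right).$$

Both policies have $J_{5/3}=4/3$.

*b) Optimality.* Put $h(o)=0$, and $h(d,\Delta)=\min\{\Delta,3\}+5/3$ elsewhere. Then $Kh(o)=4/3$, and Lemma 1 gives $Kh(x)\ge Kh(1,1)=3$ for $x\ne o$. So, for every state and action,

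$$\Delta_t+\tfrac53a_t+\mathbb E[h(x_{t+1})\mid x_t,a_t]\ge\tfrac43+h(x_t).\tag{8}$$

Since $h$ is bounded, summing over $t$ gives $J_{5/3}\ge4/3$ for every policy. Both policies are therefore $5/3$-optimal, and $\lambda^*=5/3$ by (11) in Appendix E.

No essentially different pair is available. A threshold policy with $n_1\ge3$ idles at $(1,2)$ with positive frequency. There $Kh=7/2$, so (8) is strict and the policy is not $5/3$-optimal. All threshold policies with $n_1=2$ generate the same process from $o$.

*c) Effect of the mixing coefficient.* Formula (7) gives $\mu=1/2$ and $q=6/11$. The resulting averages follow from (6) and Theorem 1.

| Randomization | Transmission rate | Average AoII |
|---|---|---|
| Once, with probability $\mu=1/2$ | $3/8$ | $17/24\approx0.708$ |
| Every cycle, with probability $q=6/11$ | $3/8$ | $17/24\approx0.708$ |
| Every cycle, with probability $\mu=1/2$ | $4/11$ | $8/11\approx0.727$ |

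The last policy is not optimal and does not meet the constraint with equality.

## V. Conclusion

In the model of [4], the benefit of a successful update grows at least linearly with the AoII, uniformly in the discount factor. For bounded prices, this leaves finitely many candidate policies. The optimality of a mixture of two threshold policies then follows from the pigeonhole principle and the renewal–reward theorem. The latter also gives the correct probability for randomizing in every cycle.

## Appendix A: Proof of Lemma 1

Let $\xi$ be uniform on $[0,1]$, and use the same $\xi$ for every starting state. Move $d$ down if $\xi<P_{d,d-1}$, move it up if $\xi>1-P_{d,d+1}$, and otherwise leave it fixed.

The neighbors $d$ and $d+1$ can exchange order only if $P_{d,d+1}+P_{d+1,d}>1$. This sum is at most $3p$ when $N\ge3$ and equals $4p$ when $N=2$, so no exchange occurs. For each $\xi$, the new mismatch $d'$ is therefore non-decreasing in $d$. Hence the new state $(d',\mathbb 1_{\{d'\ne0\}}(\Delta+d'))$ is non-decreasing in $(d,\Delta)$. Apply $f$ and average over $\xi$. ∎

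## Appendix B: Proof of Proposition 1

Set $V_0=0$ and

$$V_{\nu+1}(x)=\Delta+\min_{a\in\{0,1\}}\big\{\lambda a+\gamma(1-p_sa)KV_\nu(x)+\gamma p_sa\,KV_\nu(o)\big\}.\tag{9}$$

By backward induction, $V_\nu$ is the least discounted cost of the first $\nu$ slots. It is non-decreasing in $\nu$, and comparison with idling bounds it by $\sum_t\gamma^t(\Delta+Nt)$. Its limit $V$ is thus finite, and $V\le J^\gamma_\lambda(\phi)$ for every $\phi$.

Since (2) is a finite sum, (9) holds with $V$ on both sides. A stationary policy attaining the minimum in that equation has cost at most $V$: iterate the equation and discard the non-negative remainder. Such a policy is therefore optimal.

Put $G(x)=KV(x)-KV(o)$. We claim that

$$G\text{ is monotone,}\qquad G(d,\Delta)\ge\frac{\Delta-1}3\quad\text{for }d\ge1.\tag{10}$$

Suppose first that Lemma 1 applies. The minimum in (9) depends on $x$ only through $KV_\nu(x)$, and is non-decreasing in that number. So if $V_\nu$ is monotone, then $V_{\nu+1}-\Delta$ and $V_{\nu+1}$ are monotone. In the limit, $V-\Delta$ and $V$ are monotone, and hence so are $K(V-\Delta)$ and $G$. Since $o$ is the least state, every $x\ne o$ satisfies

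$$G(x)\ge K\Delta(x)-K\Delta(o)\ge(1-2p)(\Delta+1)-2p\ge\frac{\Delta-1}3.$$

This proves (10) in that case. The remaining case is treated below.

In the equation for $V$, the cost of transmitting minus the cost of idling is $\lambda-\gamma p_sG(x)$. As $G(o)=0$, it is optimal to transmit exactly on

$$S=\{x\ne o:\gamma p_sG(x)\ge\lambda\}.$$

By (10) and $\gamma\ge1/2$, the set $S$ is closed upward and contains every state with $\Delta\ge1+6\lambda/p_s$. It therefore defines a policy in $\mathcal N_\lambda$.

*Proof of (10) for $N=2$ and $1/4<p\le1/3$.* Here $Kf(1,\Delta)=(1-2p)f(1,\Delta+1)+2pf(o)$. The same induction, restricted to the states $(1,\Delta)$, shows that $u(\Delta)=V(1,\Delta)-\Delta-V(o)$ is non-decreasing. Since

$$G(1,\Delta)=(1-2p)\big(\Delta+1+u(\Delta+1)\big)-2p\big(1+u(1)\big),$$

we get $G(1,\Delta+1)\ge G(1,\Delta)+1/3$ and $G(1,1)\ge(1-4p)u(1)$. The equation for $V$ gives $V(o)=\gamma KV(o)$ and $V(1,1)\le1+\gamma KV(1,1)$, so $u(1)\le\gamma G(1,1)$. Hence $(1+\gamma(4p-1))\,G(1,1)\ge0$. Thus $G(1,1)\ge0$, and (10) follows. ∎

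## Appendix C: Proof of Proposition 2

We use the renewal–reward theorem in the following form [15, Sec. 3.6]. Suppose a sequence of non-negative rewards consists of an initial segment followed by independent, identically distributed cycles. Suppose the lengths and total rewards of the segment and of the cycles have finite means. Then the expected average reward over the first $T$ slots converges to the mean cycle reward divided by the mean cycle length.

Whatever the action, a positive mismatch decreases with probability at least $\min\{p,1-2p\}=p$. A zero mismatch stays zero with probability $1-2p\ge p$. So, under any policy and after any history, the system visits $o$ within the next $N-1$ slots with probability at least $p^{N-1}$.

It follows that $\tau=\min\{t\ge1:x_t=o\}$ has a geometric tail. Before time $\tau$, the number of attempts is at most $\tau$ and the total AoII is at most $\tau(\Delta_0+N\tau)$. Both have finite means.

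The theorem therefore applies to every deterministic stationary policy and to every $q$-mixture. In particular, a cycle of $\boldsymbol n_\pm$ has mean total AoII $L_\pm\bar\Delta_\pm$ and contains $L_\pm\bar R_\pm$ attempts on average. Conditioning on the policy chosen for a cycle gives

$$\bar R=\frac{qL_-\bar R_-+(1-q)L_+\bar R_+}{qL_-+(1-q)L_+},$$

and likewise for $\bar\Delta$. This is (6). ∎

## Appendix D: Proof of Corollary 1

By Proposition 1 and the finiteness of $\mathcal N_\lambda$, a single $\boldsymbol n\in\mathcal N_\lambda$ minimizes $J_\lambda^{\gamma_k}$ from every initial state, for all terms of some sequence $\gamma_k\uparrow1$.

For any non-negative sequence $(c_t)$, exchanging the order of summation gives

$$(1-\gamma)\sum_{t\ge0}\gamma^tc_t=\sum_{T\ge1}(1-\gamma)^2\,T\gamma^{T-1}\cdot\frac1T\sum_{t<T}c_t.$$

The weights $(1-\gamma)^2T\gamma^{T-1}$ sum to one, and each tends to zero as $\gamma\uparrow1$. So the upper limit of the left side is at most that of the time averages. If the time averages converge, the left side has the same limit.

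Take $c_t=\mathbb E(\Delta_t+\lambda a_t)$. The averages under $\boldsymbol n$ converge by Proposition 2. Hence, for every policy $\phi$,

$$J_\lambda(\boldsymbol n)=\lim_k(1-\gamma_k)J_\lambda^{\gamma_k}(\boldsymbol n)\le\limsup_k(1-\gamma_k)J_\lambda^{\gamma_k}(\phi)\le J_\lambda(\phi).\qquad∎$$

## Appendix E: Proof of Theorem 1

*The multiplier.* Let $\lambda<\lambda'$, and let the threshold policies $\boldsymbol n$ and $\boldsymbol n'$ be $\lambda$-optimal and $\lambda'$-optimal, respectively. Adding $J_\lambda(\boldsymbol n)\le J_\lambda(\boldsymbol n')$ and $J_{\lambda'}(\boldsymbol n')\le J_{\lambda'}(\boldsymbol n)$ gives

$$\bar R_{\boldsymbol n'}\le\bar R_{\boldsymbol n}.\tag{11}$$

Thus $\bar R_\lambda$ is non-increasing, and $\lambda^*$ is the same for every choice of the $\boldsymbol n_\lambda$. The policy that never transmits has a finite average AoII $D$ by Proposition 2. Comparison with it gives $\lambda\bar R_\lambda\le D$, so $\lambda^*\le D/\alpha<\infty$.

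If $\alpha\ge\bar R_{\mathbf 1}$, then $\boldsymbol n_0=\mathbf 1$ is feasible and minimizes the AoII over all policies. Also $\lambda^*=0$ by (11). This proves case 1.

*The two policies.* Now let $\alpha<\bar R_{\mathbf 1}$. For $\lambda\le\lambda^*+1$, all the $\boldsymbol n_\lambda$ lie in the finite set $\mathcal N_{\lambda^*+1}$. So one policy $\boldsymbol n_+$ equals $\boldsymbol n_\lambda$ along a sequence strictly decreasing to $\lambda^*$. If $\lambda^*>0$, one policy $\boldsymbol n_-$ equals $\boldsymbol n_\lambda$ along a sequence strictly increasing to $\lambda^*$. If $\lambda^*=0$, take $\boldsymbol n_-=\mathbf 1$.

The definition of $\lambda^*$ and (11) give $\bar R_+\le\alpha<\bar R_-$. Since $0\le a_t\le1$, we have $J_\lambda(\phi)\le J_{\lambda'}(\phi)+|\lambda-\lambda'|$ for all $\phi,\lambda,\lambda'$. Optimality therefore passes to the limit, and both policies are $\lambda^*$-optimal. Let $\theta$ be their common value of $J_{\lambda^*}$.

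*The mixture.* For any such pair, policies (a) and (b) both have averages

$$(\bar\Delta,\bar R)=\mu\,(\bar\Delta_-,\bar R_-)+(1-\mu)\,(\bar\Delta_+,\bar R_+).$$

For (a), this is linearity of expectation. For (b), substituting (7) into (6) gives $w=\mu$. Hence $\bar R=\alpha$ and $\bar\Delta+\lambda^*\alpha=\theta$. Every feasible policy $\phi$ now satisfies

$$\bar\Delta_\phi+\lambda^*\alpha\ \ge\ \bar\Delta_\phi+\lambda^*\bar R_\phi\ \ge\ J_{\lambda^*}(\phi)\ \ge\ \theta\ =\ \bar\Delta+\lambda^*\alpha.$$

Thus $\bar\Delta_\phi\ge\bar\Delta$, and both policies are optimal for (4). ∎
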